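\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}[2]{\mathsf{D}_{\mathsf{KL}}(#1\,\|\,#2)}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title[Unbalanced density control]{Unbalanced Density Control: Closed-Form Solutions, an Exact Test for Randomization, and Sharp Error Bounds beyond Gaussians}
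\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unbalanced density control (UDC) steers a finite measure through a discrete-time linear system under Kullback--Leibler penalties at the two endpoints. Nakashima, Ganguly and Kashima reduced it to semidefinite programming for Gaussian references and noise-free systems with a nonsingular state matrix. We solve the Gaussian problem in closed form, and describe all of its optimizers, for \emph{every} noise-free time-varying linear system. Neither invertibility nor controllability is assumed. Two rank conditions decide exactly when a deterministic feedback is optimal and when it can be taken affine; for some systems it exists but must be nonlinear. We then allow an arbitrary terminal reference, square-integrable process noise of any law, and nonconvex state costs. For invertible state matrices and an initial reference with a semiconcave potential, the duality gap bounds the squared $L^1$ error of the feedback produced by dynamic programming. The constant is explicit and independent of the terminal reference and of the noise, and both the exponent and the norm are optimal. Uniqueness, determinism and convergence of these feedbacks persist whenever the initial reference has a density.
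\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal transport looks for the cheapest way to rearrange one measure into another. For the quadratic cost and a source with a density, Brenier's theorem \cite{Bre} says that the optimal rearrangement is unique and does not split mass. If the moving particles obey a linear control system, the transport cost becomes a control energy and the transport map becomes a feedback law \cite{HPR,CGP,Hud}. Unbalanced optimal transport (UOT) \cite{LMS,CPSV} changes the problem in another way, by replacing the marginal constraints with penalties. The two measures can then have different masses.

Nakashima, Ganguly and Kashima \cite{NGK,NGK2} combined these ideas. Informally, their \emph{unbalanced density control} (UDC) problem is
\[
\inf\ \int\sum_{t=1}^{T-1}\|u_t\|^2+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_T}{\beta},
\qquad x_{t+1}=Ax_t+Bu_t .
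\]
Here $\pi_t$ is the measure of $x_t$, and one optimizes over $\pi_1$ and a possibly randomized policy. For Gaussian $\alpha,\beta$ and nonsingular $A$, they show that some optimizer consists of a Gaussian measure and an affine policy with added Gaussian noise. They compute it from a convex program with one matrix inequality per time step. They also prove that the added noise vanishes, provided that every optimal state covariance is positive definite.

\subsection{Motivations}

The static Gaussian problem has an explicit solution. Janati et al.\ \cite{JMPC} treated its entropic version, Janati \cite{Jan} obtained the unregularized value for equal penalty weights, and Yang and Zhang \cite{YZ} found the minimizer for general weights. If $A$ is nonsingular and the system is controllable over the horizon, a linear change of variables turns UDC into this static problem. Otherwise the endpoint cost is degenerate or takes infinite values, and those formulas do not apply. Both situations are common: input delays make $A$ singular, and exogenous states are uncontrollable. The uniqueness theory for covariance steering in \cite{LRT} also assumes invertibility and controllability.

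A second limitation is that reduction to moments needs Gaussian data. For general measures and noise-free dynamics, one can pass to a static transport problem \cite{Hud,TLD,WR}. This passage fails under process noise \cite[\S5.3]{TLD}. One can still maximize a dual functional over terminal costs, as is done in continuous time \cite{MT,TT}, but one must then show that a nearly optimal terminal cost gives a nearly optimal feedback. Estimates of this kind are known for static transport. Vacher and Vialard \cite{VV} treat UOT with strongly convex potentials. In the balanced case, Cazelles, Pauwels and Portales \cite[Theorem 4.4]{CPP} treat nonsmooth Lipschitz potentials and a bounded, compactly supported source density; see also Ruan \cite{Rua}. We know of no counterpart for noisy, partially actuated systems.

\subsection{Natural questions}

\begin{enumerate}
\item[(Q-a)] Does Gaussian UDC have an explicit solution for every linear system, and what is the full set of optimizers?
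\item[(Q-b)] For exactly which systems can the controller avoid randomization?
\item[(Q-c)] With non-Gaussian references and process noise, can the globally optimal feedback be recovered with a guaranteed error?
\end{enumerate}
Question (Q-b) is raised in \cite{NGK}, where it receives the conditional answer recalled above.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Closed form for all linear systems.} Theorem~\ref{thm:closed} gives the optimal value and every optimizer through one $d\times d$ singular value decomposition, where $d$ is the state dimension. The system may be time-varying, singular and uncontrollable. This replaces the convex program of \cite{NGK} and contains the static problem of \cite{YZ}.

\item \textbf{An exact test for randomization.} Theorem~\ref{thm:test} gives necessary and sufficient conditions for uniqueness, for a deterministic optimizer, and for a deterministic affine optimizer. In the setting of \cite{NGK}, the covariance hypothesis always holds and the optimizer is unique. For a singular time-invariant $A$, the answer depends on the sizes of its nilpotent Jordan blocks (Corollary~\ref{cor:jordan}).

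\item \textbf{A sharp error bound beyond Gaussians.} Theorem~\ref{thm:error} bounds the $L^1$ error of the feedback by an explicit multiple of the square root of the duality gap. It requires no regularity of the terminal reference, the noise or the optimal feedback. Theorem~\ref{thm:conv} gives convergence without a rate, together with uniqueness and determinism, for every absolutely continuous initial reference.
\end{enumerate}

\noindent\textbf{Organization:} The problems are stated in \S\ref{sec:form}. Questions (Q-a), (Q-b) and (Q-c) are answered in \S\ref{sec:gauss}, \S\ref{sec:det} and \S\ref{sec:general}. Examples, including one that proves sharpness, are collected in \S\ref{sec:ex}.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}
Measures are finite, nonnegative and Borel, and $|\mu|$ is the mass of $\mu$. We set
\[
\KL{\mu}{\nu}=\int\log\frac{\dd\mu}{\dd\nu}\dd\mu-|\mu|+|\nu|
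\]
if $\mu\ll\nu$, and $\KL{\mu}{\nu}=+\infty$ otherwise. With $C_b$ the bounded continuous functions on $\R^d$, we have the standard formula \cite[\S2]{LMS}
\begin{equation}\label{eq:var}
\KL{\mu}{\nu}=\sup_{f\in C_b}\Big\{\int f\dd\mu+\int(1-e^{f})\dd\nu\Big\}.
\end{equation}
We write $\|x\|_M^2=x^\top Mx$ and $z_+=\max(z,0)$.

\subsection{Dynamical formulation}
Fix $T\ge2$ and consider
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T-1,
\end{equation}
with $x_t\in\R^d$ and $u_t\in\R^{d'}$. The noise $w_t$ has a given law $\nu_t$ with finite second moment, which may be singular.

A \emph{plan} is a measure $\Pi$ on the space of sequences $(x_1,u_1,w_1,\dots,u_{T-1},w_{T-1})$ with the following property: for each $t$, its marginal in $(x_1,\dots,u_t,w_t)$ is the product of its marginal in $(x_1,\dots,u_t)$ with $\nu_t$. Thus a plan is an initial measure together with a randomized, history-dependent policy. Let $\pi_t$ be the measure of $x_t$ under $\Pi$.

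A plan is \emph{deterministic} if $u_t=k_t(x_t)$ almost everywhere for some Borel maps $k_t$. It is \emph{affine} if these maps can be chosen affine.

\begin{problem}[General UDC]\label{prob:gen}
Given nonzero measures $\alpha,\beta$, weights $\gamma_1,\gamma_2>0$, and continuous costs $q_t,r_t\ge0$, minimize over all plans
\[
J(\Pi)=\int\sum_{t=1}^{T-1}\big(q_t(x_t)+r_t(u_t)\big)\dd\Pi+\gamma_1\KL{\pi_1}{\alpha}+\gamma_2\KL{\pi_T}{\beta}.
\]
The infimum is denoted by $J^*$.
\end{problem}

\begin{problem}[Gaussian UDC]\label{prob:gauss}
Solve Problem~\ref{prob:gen} when $w_t=0$, $q_t=0$, $r_t(u)=\|u\|^2$, and
\[
\alpha=c_\alpha\N(m_\alpha,\Sigma_\alpha),\qquad \beta=c_\beta\N(m_\beta,\Sigma_\beta),\qquad \Sigma_\alpha,\Sigma_\beta\succ0 .
\]
\end{problem}

Given a plan, the Markov policy that draws $u_t$ from its conditional law given $x_t$ reproduces the measure of each pair $(x_t,u_t)$. It therefore has the same cost, and allowing memory does not change $J^*$. The problem of \cite{NGK} is Problem~\ref{prob:gauss} with $\gamma_1=\gamma_2$, constant matrices and nonsingular $A$. Static UOT is the case $T=2$, $A_1=B_1=I$.

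\section{Global Solutions to Gaussian UDC}\label{sec:gauss}

Put $a=2/\gamma_1$ and $b=2/\gamma_2$. With empty products equal to $I$, let
\[
\Phi_t=A_{t-1}\cdots A_1,\quad \Phi=\Phi_T,\quad \Gamma_t=A_{T-1}\cdots A_{t+1}B_t,\quad \Gamma=[\Gamma_1\ \cdots\ \Gamma_{T-1}].
\]
Stacking the controls in a vector $u$, we have $x_T=\Phi x_1+\Gamma u$. Since there is no noise, every measure on the pairs $(x_1,u)$ is a plan.

If $\rank[\Phi\ \Gamma]<d$, then $\pi_T$ is carried by a hyperplane, and only the zero plan has finite cost. In this section and the next we treat the remaining case,
\begin{equation}\label{eq:rank}
\rank[\Phi\ \Gamma]=d .
\end{equation}

\subsection{Reduction to scalar problems}
Define the $d\times d$ matrices
\begin{equation}\label{eq:mats}
\begin{gathered}
F=\Phi\Sigma_\alpha^{1/2},\qquad H=aFF^\top+\Gamma\Gamma^\top,\qquad C=\Sigma_\beta^{-1}+bH^{-1},\\
E=I-aF^\top H^{-1}F,\qquad Y=F^\top H^{-1}C^{-1/2}.
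\end{gathered}
\end{equation}
Here $H\succ0$ by \eqref{eq:rank}, and $E\succeq0$ because $aFF^\top\preceq H$. Also $E+YY^\top\succ0$, since $E$ is the identity on $\ker Y^\top=\ker F$. Take a singular value decomposition
\begin{equation}\label{eq:svd}
(E+YY^\top)^{-1/2}Y=O_1\diag(\sigma_i)O_2^\top ,
\end{equation}
ordered so that $\sigma_i>0$ exactly for $i\le\rho:=\rank\Phi$. The invertible matrix $W=(E+YY^\top)^{1/2}O_1$ satisfies
\begin{equation}\label{eq:gsvd}
Y=W\diag(\sigma_i)O_2^\top,\qquad E=W\diag(1-\sigma_i^2)W^\top .
\end{equation}
In particular $\sigma_i\le1$. This is a generalized singular value decomposition \cite{VL}. Set
\begin{equation}\label{eq:scalars}
\ell_i=\frac{a-b}{2}\sigma_i+\sqrt{\frac{(a+b)^2}{4}\sigma_i^2+1-\sigma_i^2},\qquad
\tau_i=\sqrt{1+\frac{b\sigma_i}{\ell_i}},\qquad \lambda_i=\frac{a\sigma_i}{\ell_i}.
\end{equation}
Then $\ell_i>0$ and $(\ell_i-a\sigma_i)(\ell_i+b\sigma_i)=1-\sigma_i^2$, so that
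\begin{equation}\label{eq:ids}
\frac{\tau_i^2-1}{b}=\frac{\lambda_i}{a},\qquad \frac{1-\sigma_i^2}{\ell_i^2\tau_i^2}=1-\lambda_i .
\end{equation}
Finally, let
\begin{equation}\label{eq:cov}
\begin{gathered}
L_1=\Sigma_\alpha^{1/2}W\diag(\ell_i\tau_i),\qquad L_T=C^{-1/2}O_2\diag(\tau_i),\\
\Sigma_1=L_1L_1^\top,\qquad \Sigma_T=L_TL_T^\top,\qquad P=\tfrac1b\big(\Sigma_\beta^{-1}-\Sigma_T^{-1}\big).
\end{gathered}
\end{equation}
To an initial state $x$ and a control sequence $u$ we attach $y=\Phi x+\Gamma u$, the coordinates $\zeta=L_1^{-1}x$ and $\eta=L_T^{-1}y$, and the quadratic form
\begin{equation}\label{eq:slack}
\cE(x,u)=\|u\|^2+\tfrac1a\,x^\top\big(\Sigma_\alpha^{-1}-\Sigma_1^{-1}\big)x+y^\top Py .
\end{equation}

\begin{lemma}[A sum of squares]\label{lem:sos}
The form $\cE$ is positive semidefinite. Its null space $\cL$ has the following properties.
\begin{enumerate}
\item[(i)] The map $(x,u)\mapsto(\zeta,\eta)$ is an isomorphism from $\cL$ onto $\{(\zeta,\eta):\zeta_i=\eta_i\text{ for }i\le\rho\}$.
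\item[(ii)] On $\cL$ we have $u=-\Gamma^\top Py$.
\item[(iii)] The subspaces $\cK=\cL\cap\{\eta=0\}$ and $\cS=\cL\cap\{\zeta=0\}$ are
\[
\cK=\{(x,0):\Phi x=0\},\qquad \cS=\{(0,\Gamma^\top n):\Phi^\top n=0\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=(a^{-1/2}\Sigma_\alpha^{-1/2}x,\ u)$ and $N=[\sqrt a\,F\ \ \Gamma]$, so that $y=Np$ and $NN^\top=H$. Decompose orthogonally
\[
p=N^\top H^{-1}y+z,\qquad z\in\ker N .
\]
The map $(x,u)\mapsto(\eta,z)\in\R^d\times\ker N$ is a linear bijection, and $\|p\|^2=y^\top H^{-1}y+\|z\|^2$. Hence
\[
\cE=\|z\|^2+\tfrac1b\big(y^\top Cy-\|\eta\|^2\big)-\tfrac1a\|\zeta\|^2 .
\]
Since $y^\top Cy=\sum_i\tau_i^2\eta_i^2$, the first identity in \eqref{eq:ids} gives
\begin{equation}\label{eq:aE}
a\cE=a\|z\|^2+\sum_i\lambda_i\eta_i^2-\|\zeta\|^2 .
\end{equation}

Let $z'\in\R^d$ be the first block of $z$. The orthogonal projector onto $\ker N$ is $I-N^\top H^{-1}N$, and its upper left block is $E$. So the linear forms $z\mapsto(W^{-1}z')_i$ on $\ker N$ have Gram matrix $W^{-1}EW^{-\top}=\diag(1-\sigma_i^2)$. We can therefore write
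\[
(W^{-1}z')_i=\sqrt{1-\sigma_i^2}\;f_i^\top z,
\]
where the vectors $f_i\in\ker N$ with $\sigma_i<1$ are orthonormal, and $f_i=0$ if $\sigma_i=1$. Put $\omega_i=\sqrt a\,f_i^\top z$, and let $z^\perp$ be the component of $z$ orthogonal to all the $f_i$.

By \eqref{eq:gsvd}, the first block of the decomposition of $p$ reads
\[
\Sigma_\alpha^{-1/2}x=aF^\top H^{-1}y+\sqrt a\,z',\qquad F^\top H^{-1}y=W\diag(\sigma_i\tau_i)\eta .
\]
Applying $W^{-1}$ and the second identity in \eqref{eq:ids}, we get
\[
\zeta_i=\lambda_i\eta_i+\sqrt{1-\lambda_i}\,\omega_i .
\]
Substitution in \eqref{eq:aE} yields
\begin{equation}\label{eq:sos}
a\cE=a\|z^\perp\|^2+\sum_i\lambda_i\big(\omega_i-\sqrt{1-\lambda_i}\,\eta_i\big)^2\ \ge0 .
\end{equation}

There are three kinds of indices.
\begin{itemize}
\item If $\sigma_i=1$, then $\lambda_i=1$ and $\omega_i=0$. The $i$th term vanishes, and $\zeta_i=\eta_i$ identically.
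\item If $0<\sigma_i<1$, then $0<\lambda_i<1$. The $i$th term vanishes exactly when $\zeta_i=\eta_i$, and this determines $\omega_i$.
\item If $\sigma_i=0$, then $\lambda_i=0$. The $i$th term vanishes, and $\zeta_i=\omega_i$ is free.
\end{itemize}
This proves (i). The gradient of $\cE$ in $u$ vanishes on $\cL$, which is (ii).

By (i), both $\cK$ and $\cS$ have dimension $d-\rho$. By (ii), $\cK\subset\{(x,0):\Phi x=0\}$, and the dimensions agree. Now let $(x,u)=(0,\Gamma^\top n)$ with $\Phi^\top n=0$. Then $p=N^\top n$, so $z=0$ and $F^\top H^{-1}y=F^\top n=0$. Thus $\lambda_i\eta_i=0$ for all $i$, and $\cE=0$ by \eqref{eq:aE}. These pairs form a space of dimension $d-\rho$, because \eqref{eq:rank} makes $\Gamma^\top$ injective on $\ker\Phi^\top$. This proves (iii).
\end{proof}

\subsection{Closed-form solution}
Let $\chi=(H+b\Sigma_\beta)^{-1}(m_\beta-\Phi m_\alpha)$ and
\begin{equation}\label{eq:means}
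m_1=m_\alpha+a\Sigma_\alpha\Phi^\top\chi,\qquad v=\Gamma^\top\chi,\qquad m_{t+1}=A_tm_t+B_tv_t .
\end{equation}
Then $m_T=\Phi m_\alpha+H\chi=m_\beta-b\Sigma_\beta\chi$. Define
\begin{equation}\label{eq:mass}
\begin{aligned}
p^*&=\chi^\top(H+b\Sigma_\beta)\chi+\frac1a\log\frac{\det\Sigma_\alpha}{\det\Sigma_1}+\frac1b\log\frac{\det\Sigma_\beta}{\det\Sigma_T},\\
c^*&=\big(c_\alpha^{\gamma_1}c_\beta^{\gamma_2}e^{-p^*}\big)^{1/(\gamma_1+\gamma_2)} .
\end{aligned}
\end{equation}

\begin{theorem}[All optimizers of Gaussian UDC]\label{thm:closed}
Under \eqref{eq:rank}, the value of Problem~\ref{prob:gauss} is
\[
J^*=\gamma_1c_\alpha+\gamma_2c_\beta-(\gamma_1+\gamma_2)c^* .
\]
A plan is optimal if and only if it is $c^*$ times the law of
\begin{equation}\label{eq:opt}
x_1=m_1+L_1\zeta,\qquad u=v-\Gamma^\top PL_T\eta,
\end{equation}
where $\zeta$ and $\eta$ each have law $\N(0,I)$ and $\zeta_i=\eta_i$ almost surely for $i\le\rank\Phi$. The pair $(\zeta,\eta)$ need not be jointly Gaussian. For every such plan, $x_T=m_T+L_T\eta$, so that
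\[
\pi_1=c^*\N(m_1,\Sigma_1),\qquad \pi_T=c^*\N(m_T,\Sigma_T).
\]
\end{theorem}

\begin{proof}
We begin by separating the mass, as in \cite{NGK,YZ}. Let $\Pi$ have finite cost and mass $c>0$. Bars denote normalized measures, and $\E$ is expectation under $\Pi/c$. Then
\begin{equation}\label{eq:split}
J(\Pi)=cp+\gamma_1\Big(c\log\frac c{c_\alpha}-c+c_\alpha\Big)+\gamma_2\Big(c\log\frac c{c_\beta}-c+c_\beta\Big),
\end{equation}
where $p=\E\|u\|^2+\gamma_1\KL{\bar\pi_1}{\bar\alpha}+\gamma_2\KL{\bar\pi_T}{\bar\beta}$. Finite divergence from a Gaussian implies finite second moments.

Let a circle denote centering. For a probability measure $\mu$ with mean $\bar m$ and finite second moment, and for $\Sigma,\Sigma'\succ0$, comparing the Gaussian densities gives
\begin{align*}
\KL{\mu}{\N(m,\Sigma)}={}&\KL{\mu^\circ}{\N(0,\Sigma')}+\tfrac12\|\bar m-m\|^2_{\Sigma^{-1}}\\
&+\tfrac12\int x^\top(\Sigma^{-1}-\Sigma'^{-1})x\dd\mu^\circ+\tfrac12\log\frac{\det\Sigma}{\det\Sigma'} .
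\end{align*}
Apply this at the two endpoints, with $\Sigma'=\Sigma_1$ and $\Sigma'=\Sigma_T$. The terms that involve means add up to $M(\E x_1,\E u)$, where
\[
M(x,u)=\|u\|^2+\tfrac1a\|x-m_\alpha\|^2_{\Sigma_\alpha^{-1}}+\tfrac1b\|\Phi x+\Gamma u-m_\beta\|^2_{\Sigma_\beta^{-1}} .
\]
This function is strictly convex. Its gradient vanishes at $(m_1,v)$, where its value is $\chi^\top(H+b\Sigma_\beta)\chi$. We obtain
\begin{align*}
p-p^*={}&\big[M(\E x_1,\E u)-M(m_1,v)\big]+\E\,\cE(x_1^\circ,u^\circ)\\
&+\gamma_1\KL{\bar\pi_1^\circ}{\N(0,\Sigma_1)}+\gamma_2\KL{\bar\pi_T^\circ}{\N(0,\Sigma_T)} .
\end{align*}
All four terms are nonnegative. They vanish together exactly when $(x_1-m_1,u-v)$ lies in $\cL$ almost surely and its coordinates $\zeta,\eta$ are standard Gaussian vectors. By Lemma~\ref{lem:sos}, these are the laws in \eqref{eq:opt}. At least one such law exists, since we may take $\zeta=\eta$.

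With $p=p^*$, the right side of \eqref{eq:split} is strictly convex in $c$ and stationary at $c^*$. Its value there is the stated one. This is smaller than the cost $\gamma_1c_\alpha+\gamma_2c_\beta$ of the zero plan.
\end{proof}

\begin{algo}[Gaussian UDC without an optimization step]\mbox{}

\noindent\textbf{Step 1:} Form $\Phi$ and $\Gamma$. If \eqref{eq:rank} fails, return the zero plan.

\noindent\textbf{Step 2:} Form the matrices \eqref{eq:mats} and compute the decomposition \eqref{eq:svd}.

\noindent\textbf{Step 3:} Evaluate \eqref{eq:scalars}, \eqref{eq:cov}, \eqref{eq:means} and \eqref{eq:mass}. Return the plan \eqref{eq:opt} with $\zeta=\eta$.
\end{algo}

The algorithm uses $O(T)$ matrix products and a fixed number of $d\times d$ factorizations.

\section{Deterministic Optimality}\label{sec:det}

We now determine whether the family \eqref{eq:opt} contains a state feedback. The answer depends on the integers
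\[
\sfn_t=d-\rank[\Phi\ \Gamma_1\ \cdots\ \Gamma_{t-1}],\qquad \sfs_t=\rank\Phi_t-\rank\Phi,\qquad t=1,\dots,T-1 .
\]
The first counts the terminal directions whose spread has to be supplied from time $t$ onward. The second counts the initial directions that are still visible at time $t$ but are erased by time $T$. These can serve as a random seed, in the spirit of the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}.

\subsection{Information carried by the state}
For $(x,u)\in\cL$, let $X_t(x,u)$ be the state at time $t$ reached from $x_1=x$ with controls $u$. Put
\[
\cK_t=\{(x,0):\Phi_tx=0\}\subset\cK,\qquad \cS_t=\{(0,u)\in\cS:u_1=\dots=u_{t-1}=0\}.
\]
The spaces $\cK_t$ increase with $t$ and the spaces $\cS_t$ decrease. By Lemma~\ref{lem:sos},
\begin{equation}\label{eq:dims}
\dim\cL=2d-\rho,\qquad \dim\cK_t=d-\rho-\sfs_t,\qquad \dim\cS_t=\sfn_t .
\end{equation}

\begin{lemma}[Kernel of the state map]\label{lem:ker}
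The kernel of $X_t:\cL\to\R^d$ is $\cK_t\oplus\cS_t$.
\end{lemma}

\begin{proof}
Both subspaces lie in the kernel, and their intersection is zero. Conversely, let $X_t(x,u)=0$. Write $u=u^-+u^+$, where $u^-$ keeps the controls before time $t$ and $u^+$ keeps the others. The pair $(x,u^-)$ has terminal state $0$. The pair $(0,u^+)$ has the same terminal state as $(x,u)$. So \eqref{eq:slack} gives
\[
0=\cE(x,u)=\cE(x,u^-)+\cE(0,u^+),
\]
and both pairs belong to $\cL$. The second lies in $\cS_t$. For the first, Lemma~\ref{lem:sos}(ii) gives $u^-=0$, and then $\Phi_tx=X_t(x,u)=0$.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{theorem}[Exact test for randomization]\label{thm:test}
Consider Problem~\ref{prob:gauss} under \eqref{eq:rank}.
\begin{enumerate}
\item[(a)] The optimal plan is unique if and only if all $A_t$ are invertible. In that case every state covariance is positive definite, and the optimal control is
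\begin{equation}\label{eq:fb}
u_t=v_t-\Gamma_t^\top P(I+G_tP)^{-1}A_{T-1}\cdots A_t\,(x_t-m_t),\qquad G_t=\sum_{j\ge t}\Gamma_j\Gamma_j^\top .
\end{equation}
\item[(b)] A deterministic optimal plan exists if and only if $\sfs_t>0$ for every $t$ with $\sfn_t>0$.
\item[(c)] An affine optimal plan exists if and only if $\sfs_t\ge\sfn_t$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\cL$ write $\zeta=(\eta',\zeta'')$ and $\eta=(\eta',\eta'')$ with $\eta'\in\R^\rho$. Then $(\eta',\zeta'',\eta'')$ are linear coordinates on $\cL$. We identify $\cK$ with the $\zeta''$-space and $\cS$ with the $\eta''$-space. Under an optimal plan, $x_t-m_t=X_t(x_1-m_1,u-v)$.

\emph{Part (a).} If $\rho<d$, the choices $\eta''=\pm\zeta''$ give two optimal plans. If $\rho=d$, then $\zeta=\eta$ and the plan is unique. In this case Lemma~\ref{lem:ker} shows that every $X_t$ is an isomorphism onto $\R^d$, so the state covariances are positive definite. By Lemma~\ref{lem:sos}(ii),
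\[
(I+G_tP)y=A_{T-1}\cdots A_tX_t\quad\text{on }\cL .
\]
The right side ranges over $\R^d$. Hence $I+G_tP$ is invertible, and \eqref{eq:fb} follows.

\emph{Necessity in (b).} Under a deterministic optimal plan, $x_T$ is a Borel function of $x_t$, and hence so is $\eta$. Suppose that $\sfs_t=0$. Then $\cK_t=\cK$, and Lemma~\ref{lem:ker} gives $X_t=S\eta$ for a matrix $S$ with $\dim\ker S=\sfn_t$. The orthogonal projection of the standard Gaussian vector $\eta$ onto $\ker S$ is independent of $S\eta$. It can be a function of $S\eta$ only if $\sfn_t=0$.

\emph{Sufficiency in (b).} By (a) we may assume $\rho<d$, so that $\sfn_1>0$. Let $t_0$ be the last time with $\sfn_{t_0}>0$. Since $\sfs_{t_0}>0$, the $\zeta''$-space contains a unit vector $e$ orthogonal to $\cK_{t_0}$. Choose a Borel map $\Theta:\R\to\R^{d-\rho}$ that sends $\N(0,1)$ to $\N(0,I)$. Take $\zeta\sim\N(0,I)$ and $\eta''=\Theta(e^\top\zeta'')$. This plan is optimal by Theorem~\ref{thm:closed}.

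For $t\le t_0$, the linear functions $\eta'$ and $e^\top\zeta''$ vanish on $\ker X_t$. They are therefore functions of $x_t$, and they determine $\eta$. For $t>t_0$, we have $\ker X_t=\cK_t$, on which $\eta$ itself vanishes. In both cases $x_t$ determines $\eta$, and hence $u_t$ by \eqref{eq:opt}.

\emph{Part (c).} Under an affine optimal plan, the nondegenerate Gaussian vector $x_T$ is an affine function of $x_t$. Thus $X_t$ has rank at least $d$. By Lemma~\ref{lem:ker} and \eqref{eq:dims}, its rank is $d+\sfs_t-\sfn_t$, so $\sfs_t\ge\sfn_t$.

Conversely, if $\sfs_t\ge\sfn_t$ for all $t$, then $\dim\cK_t+\dim\cS_t\le d-\rho$. Haar-almost every orthogonal matrix $\Theta$ on $\R^{d-\rho}$ then satisfies $\Theta\cK_t\cap\cS_t=\{0\}$ for all $t$. The optimal plan with $\eta''=\Theta\zeta''$ is carried, after centering, by a subspace of $\cL$ on which every $X_t$ is injective. Hence $u_t$ is an affine function of $x_t$.
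\end{proof}

\begin{corollary}[Time-invariant systems]\label{cor:jordan}
Let $A_t=A$ and $B_t=B$. Then \eqref{eq:rank} is equivalent to $\rank[A\ B]=d$. Assume this, suppose that $A$ is singular, and let $k_1,\dots,k_m$ be the sizes of its Jordan blocks for the eigenvalue $0$.
\begin{enumerate}
\item[(i)] If $T-1\le\min_ik_i$, an affine feedback is optimal.
\item[(ii)] If $\min_ik_i<T-1\le\max_ik_i$, a deterministic feedback is optimal, but no affine one is.
\item[(iii)] If $T-1>\max_ik_i$, every optimal Markov policy is randomized.
\end{enumerate}
\end{corollary}

\begin{proof}
The range of $[\Phi\ \Gamma]$ lies in that of $[A\ B]$. If $[A\ B]$ is onto, induction shows that $[A^j\ A^{j-1}B\ \cdots\ B]$ is onto for every $j$. This proves the equivalence, and it also gives $\sfn_t=\dim\ker A^{T-t}$. Hence
\[
\sfn_t=\sum_i\min(T-t,k_i)>0,\qquad \sfs_t=\sum_i\big(\min(T-1,k_i)-\min(t-1,k_i)\big).
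\]
All $\sfs_t$ are positive exactly when some $k_i\ge T-1$. Each summand of $\sfs_t$ is at most the corresponding summand of $\sfn_t$. They are equal for all $t$ if $k_i\ge T-1$, and they differ at $t=2$ if $k_i<T-1$. Now apply Theorem~\ref{thm:test}.
\end{proof}

\section{Global Solutions beyond Gaussians}\label{sec:general}

We return to Problem~\ref{prob:gen}, with an arbitrary measure $\beta$ and arbitrary square-integrable noise. Throughout this section we assume:
\begin{enumerate}
\item[(H-a)] every $A_t$ is invertible;
\item[(H-b)] $q_t$ and $r_t$ have Lipschitz gradients, $r_t$ is strictly convex, and $r_t(u)\to\infty$ as $\|u\|\to\infty$.
\end{enumerate}
The matrices $B_t$ are unrestricted, and $q_t$ need not be convex.

\subsection{Existence of solutions and duality}
For $\psi\in C_b$, set $V_T=\psi$ and
\begin{gather*}
Q_t(x,u)=q_t(x)+r_t(u)+\int V_{t+1}(A_tx+B_tu+w)\dd\nu_t(w),\\
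V_t(x)=\min_uQ_t(x,u).
\end{gather*}
By backward induction, $V_t$ is continuous, is bounded below by $\inf\psi$, and grows at most quadratically. Indeed, $Q_t$ is continuous by dominated convergence, $Q_t(x,u)\ge r_t(u)+\inf\psi$, and $V_t(x)\le Q_t(x,0)$.

The sets of minimizers are nonempty and compact and have a closed graph, so they admit a Borel selection. Let $k_t^\psi$ be any such selection, and let $R_t=Q_t-V_t\ge0$. Define $\alpha_\psi=e^{-V_1/\gamma_1}\alpha$ and
\[
D(\psi)=\gamma_1\int(1-e^{-V_1/\gamma_1})\dd\alpha+\gamma_2\int(1-e^{\psi/\gamma_2})\dd\beta .
\]

Let $J^\psi$ be the functional obtained from $J$ by replacing its terminal penalty with $\int\psi\dd\pi_T+\gamma_2\int(1-e^{\psi/\gamma_2})\dd\beta$. It is convex in $\Pi$ and concave in $\psi$, and $J=\sup_\psi J^\psi$ by \eqref{eq:var}. For every plan, independence of the noise and backward induction give
\begin{equation}\label{eq:bellman}
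\int\Big(\sum_t(q_t+r_t)+\psi(x_T)\Big)\dd\Pi=\int V_1\dd\pi_1+\sum_t\int R_t(x_t,u_t)\dd\Pi .
\end{equation}
All integrands here are bounded below. It follows that
\begin{equation}\label{eq:gap}
J(\Pi)\ge J^\psi(\Pi)=D(\psi)+\gamma_1\KL{\pi_1}{\alpha_\psi}+\sum_t\int R_t(x_t,u_t)\dd\Pi .
\end{equation}
Thus $D(\psi)=\min_\Pi J^\psi(\Pi)$, attained by the initial measure $\alpha_\psi$ and the feedback $k^\psi$. In particular $D$ is concave.

The next result is a discrete-time unbalanced form of the duality in \cite{MT,TT}. Its proof is a standard minimax argument.

\begin{proposition}[Existence and duality]\label{prop:dual}
Problem~\ref{prob:gen} has a minimizer, and $J^*=\sup_{\psi\in C_b}D(\psi)$.
\end{proposition}

\begin{proof}
The plans form a convex, weakly closed set, and $J^*\le J(0)<\infty$. Every $J^\psi$ is weakly lower semicontinuous, and hence so is $J$.

Consider a sublevel set of $J^0$, the functional with $\psi=0$. On it the densities $\mathrm d\pi_1/\mathrm d\alpha$ are uniformly integrable, so the initial measures are bounded and tight. The measures of $u_t$ are tight because $r_t\to\infty$, and those of $w_t$ equal $|\Pi|\nu_t$. The sublevel set is therefore weakly compact. Since $J\ge J^0$, a minimizer exists.

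Let $m<J^*$. The closed sets $\{J^\psi\le m\}$ have empty intersection, and the one with $\psi=0$ is compact. So there are $\psi_0=0,\psi_1,\dots,\psi_n$ such that $\max_iJ^{\psi_i}(\Pi)>m$ for all $\Pi$. The nonempty convex set
\[
\{y\in\R^{n+1}:\text{for some plan }\Pi,\ y_i\ge J^{\psi_i}(\Pi)\text{ for all }i\}
\]
is disjoint from $(-\infty,m)^{n+1}$. Separation gives weights $\theta_i\ge0$ with sum one such that $\sum_i\theta_iJ^{\psi_i}(\Pi)\ge m$ whenever $J^0(\Pi)<\infty$. By concavity in $\psi$, we get $D(\sum_i\theta_i\psi_i)\ge m$. Finally, $D\le J^*$ by \eqref{eq:gap}.
\end{proof}

\subsection{An error bound for the feedback}
In static transport, splitting mass forces a kink in a semiconcave potential \cite{Bre,GM}. We adapt this classical idea. A shift of the initial state in a suitable direction can be cancelled exactly by a shift of $u_t$, whatever the noise does. Two different good controls at time $t$ then force a kink in $V_1$, which can be measured against the initial density.

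Fix $t$ and $h\in\R^{d'}$. For $j\le t$, put $\xi_j=-(A_t\cdots A_j)^{-1}B_th$, so that
\begin{equation}\label{eq:cancel}
\xi_{j+1}=A_j\xi_j\quad(j<t),\qquad A_t\xi_t+B_th=0 .
\end{equation}
Set
\begin{gather*}
\kappa=\Lip(\nabla r_t)\|h\|^2+\sum_{j\le t}\Lip(\nabla q_j)\|\xi_j\|^2,\\
Z=h^\top\big(\nabla r_t(u_t)-\nabla r_t(k^\psi_t(x_t))\big).
\end{gather*}
For a plan of finite cost, let $\E_x$ be conditional expectation given $x_1=x$, and let
\[
g(x)=\E_x\Big[h^\top\nabla r_t(u_t)+\sum_{j\le t}\xi_j^\top\nabla q_j(x_j)\Big],\qquad R(x)=\E_x\sum_{j=1}^{T-1}R_j(x_j,u_j).
\]
Every nonnegative $\phi$ with Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2\Lip(\nabla\phi)\,\phi$. Hence $g\in L^1(\pi_1)$. Note that $g$ does not depend on $\psi$.

\begin{lemma}[Shift inequality]\label{lem:shift}
For $\pi_1$-almost every $x$ and all $\theta\in\R$,
\begin{equation}\label{eq:shift}
V_1(x+\theta\xi_1)-V_1(x)+\E_x(\theta Z)_+\le R(x)+\theta g(x)+\tfrac12\kappa\theta^2 .
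\end{equation}
\end{lemma}

\begin{proof}
For almost every $x$, the conditional law given $x_1=x$ is a plan with finite running cost. The induction behind \eqref{eq:bellman} shows that $V_j(x_j)$ and $R_j(x_j,u_j)$ are integrable under it. Put $\Delta_j=V_j(x_j+\theta\xi_j)-V_j(x_j)$. Its negative part is integrable, because $V_j$ is bounded below.

Let $\kappa_t=\Lip(\nabla r_t)\|h\|^2+\Lip(\nabla q_t)\|\xi_t\|^2$. By \eqref{eq:cancel}, for any control $u'$ the pairs $(x_t,u')$ and $(x_t+\theta\xi_t,u'+\theta h)$ lead to the same next state. Therefore
\[
V_t(x_t+\theta\xi_t)\le Q_t(x_t,u')+\theta\xi_t^\top\nabla q_t(x_t)+\theta h^\top\nabla r_t(u')+\tfrac12\kappa_t\theta^2 .
\]
Use $u'=k_t^\psi(x_t)$ when $\theta Z>0$, and $u'=u_t$ otherwise. In both cases $Q_t(x_t,u')\le Q_t(x_t,u_t)$, so
\[
\Delta_t+(\theta Z)_+\le R_t(x_t,u_t)+\theta\xi_t^\top\nabla q_t(x_t)+\theta h^\top\nabla r_t(u_t)+\tfrac12\kappa_t\theta^2 .
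\]
For $j<t$, use $V_j(x_j+\theta\xi_j)\le Q_j(x_j+\theta\xi_j,u_j)$, the relation $\xi_{j+1}=A_j\xi_j$, and the independence of $w_j$. They give
\begin{align*}
\E_x\Delta_j\le{}&\E_x\big[R_j(x_j,u_j)+\theta\xi_j^\top\nabla q_j(x_j)\big]\\
&+\tfrac12\Lip(\nabla q_j)\|\xi_j\|^2\theta^2+\E_x\Delta_{j+1} .
\end{align*}
Going backward from $t$, these inequalities show that all the expectations are finite. Their sum gives \eqref{eq:shift}.
\end{proof}

We say that $\alpha$ has a \emph{semiconcave potential} if $\alpha=e^{-U}\dd x$, where $U:\R^d\to\R$ satisfies, for some $\Lambda\succeq0$,
\begin{equation}\label{eq:semi}
U(x+y)+U(x-y)-2U(x)\le\|y\|_\Lambda^2\qquad\text{for all }x,y .
\end{equation}
This holds with $\Lambda=\Sigma^{-1}$ for the convolution of any nonzero measure with $\N(0,\Sigma)$, where $\Sigma\succ0$. It also holds for a finite mixture of nondegenerate Gaussians, if $\Lambda$ dominates their precision matrices. In both cases $e^{\|x\|_\Lambda^2/2-U(x)}$ is a mixture of log-convex functions and is therefore log-convex.

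\begin{theorem}[The duality gap controls the feedback]\label{thm:error}
Assume \textup{(H-a)}, \textup{(H-b)} and \eqref{eq:semi}. For every plan $\Pi$ of finite cost, every $\psi\in C_b$, every $t$ and every $h\in\R^{d'}$,
\begin{equation}\label{eq:error}
\Big(\int|Z|\dd\Pi\Big)^2\le8\,|\Pi|\,\big(\kappa+\gamma_1\|\xi_1\|^2_\Lambda\big)\big(J(\Pi)-D(\psi)\big).
\end{equation}
In particular, if the running cost is $\sum_j\|u_j\|^2$ and $M_t=\Phi_{t+1}^{-1}B_t$, then
\begin{equation}\label{eq:errorquad}
\int\|u_t-k_t^\psi(x_t)\|\dd\Pi\le2\sqrt{|\Pi|\,\big(2d'+\gamma_1\tr(M_t^\top\Lambda M_t)\big)\big(J(\Pi)-D(\psi)\big)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $c=|\Pi|$, let $f$ be the Lebesgue density of $\pi_1$, and let $\pi_1^\theta$ be the translate of $\pi_1$ by $\theta\xi_1$. Then
\[
\KL{\pi_1^\theta}{\alpha}=\int f(x)\big(\log f(x)+U(x+\theta\xi_1)\big)\dd x-c+|\alpha| .
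\]
The integrand is bounded below by the integrable function $-e^{-U(x+\theta\xi_1)}$. Hence \eqref{eq:semi} gives
\begin{equation}\label{eq:second}
\KL{\pi_1^\theta}{\alpha}+\KL{\pi_1^{-\theta}}{\alpha}\le2\KL{\pi_1}{\alpha}+c\,\theta^2\|\xi_1\|_\Lambda^2 .
\end{equation}
Evaluating $J^\psi$ at the plan with initial measure $\pi_1^\theta$ and feedback $k^\psi$, we find
\[
D(\psi)\le\int V_1\dd\pi_1^\theta+\gamma_1\KL{\pi_1^\theta}{\alpha}+\gamma_2\int(1-e^{\psi/\gamma_2})\dd\beta .
\]
Bound the first integral by integrating \eqref{eq:shift} against $\pi_1$. By \eqref{eq:bellman} and $J^\psi\le J$, the result is
\begin{align*}
\int(\theta Z)_+\dd\Pi\le{}&J(\Pi)-D(\psi)+\gamma_1\big(\KL{\pi_1^\theta}{\alpha}-\KL{\pi_1}{\alpha}\big)\\
&+\theta\int g\dd\pi_1+\tfrac12c\kappa\theta^2 .
\end{align*}
Add this inequality for $\theta>0$ and for $-\theta$. The terms with $g$ cancel, and \eqref{eq:second} gives
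\[
\theta\int|Z|\dd\Pi\le2\big(J(\Pi)-D(\psi)\big)+c\,\theta^2\big(\kappa+\gamma_1\|\xi_1\|^2_\Lambda\big).
\]
Dividing by $\theta$ and taking the infimum over $\theta>0$ proves \eqref{eq:error}.

In the quadratic case, $Z=2h^\top(u_t-k_t^\psi(x_t))$, $\kappa=2\|h\|^2$ and $\xi_1=-M_th$. Take square roots in \eqref{eq:error} and average over $h\sim\N(0,I)$. The average of $|h^\top z|$ is $\sqrt{2/\pi}\,\|z\|\ge\|z\|/\sqrt2$. Jensen's inequality on the right side then gives \eqref{eq:errorquad}.
\end{proof}

\subsection{Uniqueness and recovery of the optimal feedback}
Lemma~\ref{lem:shift} also gives convergence when \eqref{eq:semi} is dropped.

\begin{theorem}[Recovery of the optimizer]\label{thm:conv}
Assume \textup{(H-a)} and \textup{(H-b)}, and let $\alpha$ be absolutely continuous. Then Problem~\ref{prob:gen} has a unique optimal plan $\Pi^*$, and it is deterministic. Denote its feedback by $k_t^*$ and its state measures by $\pi_t^*$. Whenever $D(\psi_n)\to J^*$,
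\[
\KL{\pi_1^*}{\alpha_{\psi_n}}\to0\qquad\text{and}\qquad k_t^{\psi_n}\to k_t^*\ \text{ in $\pi_t^*$-measure for every }t .
\]
\end{theorem}

\begin{proof}
Let $\Pi$ be any optimal plan, with initial density $f$, and let $D(\psi_n)\to J^*$. Both exist by Proposition~\ref{prop:dual}. Fix $t$ and $h$, and write $Z^n,R^n$ for the functions $Z,R$ associated with $\psi_n$. By \eqref{eq:gap}, $\KL{\pi_1}{\alpha_{\psi_n}}\to0$ and $R^n\to0$ in $L^1(\pi_1)$. From any subsequence, extract a further one along which $R^n\to0$ almost everywhere on $\{f>0\}$.

Add \eqref{eq:shift} at $x$ with parameter $\theta$ to \eqref{eq:shift} at $x+\theta\xi_1$ with parameter $-\theta$. The values of $V_1$ cancel. For almost every $x$ with $f(x)>0$ and $f(x+\theta\xi_1)>0$, we obtain
\begin{equation}\label{eq:two}
\E_x(\theta Z^n)_+\le R^n(x)+R^n(x+\theta\xi_1)+\theta\big(g(x)-g(x+\theta\xi_1)\big)+\kappa\theta^2 .
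\end{equation}
The functions $f$ and $fg$ lie in $L^1(\R^d)$, where translation is continuous. So there are $\theta_i\downarrow0$ such that their translates by $\pm\theta_i\xi_1$ converge to them almost everywhere. For $\pi_1$-almost every $x$, it follows that $f(x\pm\theta_i\xi_1)>0$ for large $i$, and that $g(x\pm\theta_i\xi_1)\to g(x)$.

Take $\theta=\pm\theta_i$ in \eqref{eq:two} and divide by $\theta_i$. Letting $n\to\infty$ and then $i\to\infty$ gives $\E_x|Z^n|\to0$ for $\pi_1$-almost every $x$. By dominated convergence, $\int\min(1,|Z^n|)\dd\Pi\to0$. The first subsequence was arbitrary, so this limit holds for the whole sequence.

Letting $h$ run over a basis, we get $\nabla r_t(k_t^{\psi_n}(x_t))\to\nabla r_t(u_t)$ in $\Pi$-measure. The map $\nabla r_t$ is continuous and injective, so it has a continuous inverse on its range by invariance of domain. Thus $k_t^{\psi_n}(x_t)\to u_t$ in $\Pi$-measure. A subsequence converges almost everywhere, which shows that $u_t$ is a Borel function of $x_t$.

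Finally, the average of two optimal plans is optimal. Strict convexity of the divergence forces the two plans to have the same initial measure. Their average is deterministic by the argument above, so both follow the same feedback. Hence they coincide.
\end{proof}

Together, these results give an a posteriori certificate. Assume \eqref{eq:semi} and the running cost $\sum_j\|u_j\|^2$. Suppose that some method has produced a plan $\Pi$ and a terminal cost $\psi$ with $J(\Pi)-D(\psi)\le\varepsilon$. Applying \eqref{eq:errorquad} to $\Pi^*$ gives
\[
\|k_t^\psi-k_t^*\|_{L^1(\pi_t^*)}\le2\sqrt{\max(|\alpha|,|\beta|)\,\big(2d'+\gamma_1\tr(M_t^\top\Lambda M_t)\big)\,\varepsilon}.
\]
We used $|\Pi^*|\le\max(|\alpha|,|\beta|)$. This follows from \eqref{eq:split}, which holds for general references and whose right side increases in $c$ beyond that value.

\section{Examples}\label{sec:ex}

\subsection{A check of the closed form}
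Take $T=2$, $A=B=1$, $\gamma_1=\gamma_2=\gamma$, $\alpha=\N(-1,0.9^2)$ and $\beta=c_\beta\N(1.2,0.6^2)$. Formula \eqref{eq:mass} gives the following masses. They agree with those obtained by convex optimization in \cite[Table 1]{NGK}.
\[
\begin{array}{c|cccc}
\gamma&0.2&1&10&30\\\hline
c^*\ \ (c_\beta=0.6)&0.289&0.368&0.634&0.718\\
c^*\ \ (c_\beta=1)&0.373&0.474&0.819&0.927
\end{array}
\]

\subsection{Gaussian data with a nonlinear feedback}
Let $d=T=3$ and $\alpha=\beta=\N(0,I)$. With superscripts for coordinates, consider $x_{t+1}=(x_t^{(2)},u_t^{(1)},u_t^{(2)})$. The Jordan blocks of $A$ have sizes $2$ and $1$, so case (ii) of Corollary~\ref{cor:jordan} applies.

Here $x_3=(u_1^{(1)},u_2^{(1)},u_2^{(2)})$. An optimal plan has $u_1^{(2)}=0$ and $\Sigma_T=I/(1+b)$. Thus $x_2$ lies in a plane, and no affine feedback can make $x_3$ nondegenerate. An optimal deterministic feedback is
\[
u_1=\big(x_1^{(1)}/\sqrt{1+b},\,0\big),\qquad u_2=\Theta\big(x_2^{(1)}\big),
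\]
where $\Theta:\R\to\R^2$ is any Borel map sending $\N(0,1)$ to $\N(0,I/(1+b))$.

\subsection{Sharpness of the error bound}
Take $d=1$, $T=2$, $A=B=1$, no noise, running cost $u^2$, $\alpha=\N(0,1)$ and $\beta=\delta_{-1}+\delta_1$. A plan of finite cost has running cost at least $\int(|x|-1)^2\dd\pi_1$. For a given mass, its terminal penalty is smallest for an even split. Hence the optimal plan has $x_2=\operatorname{sign}x_1$, and $\pi_1^*$ is a positive multiple of $e^{-(|x|-1)^2/\gamma_1}\alpha$.

Let $\Pi_\varepsilon$ be obtained by reversing the destination when $|x_1|<\varepsilon$. The endpoint measures do not change, and for $p\ge1$,
\[
J(\Pi_\varepsilon)-J^*=\int_{|x|<\varepsilon}4|x|\dd\pi_1^*\asymp\varepsilon^2,\qquad \|u_1-k_1^*(x_1)\|_{L^p(\Pi_\varepsilon)}\asymp\varepsilon^{1/p}.
\]
Suppose that $\|u_1-k_1^\psi(x_1)\|_{L^p(\Pi)}\le K(J(\Pi)-D(\psi))^s$ for all $\psi$ and all plans of mass $|\Pi^*|$. Take $\Pi=\Pi_\varepsilon$ and let $D(\psi)\to J^*$. Theorem~\ref{thm:conv} and Fatou's lemma give $\varepsilon^{1/p}=O(\varepsilon^{2s})$, so $s\le1/(2p)$. The exponent $1/2$ in \eqref{eq:errorquad} is therefore optimal, and it fails in every $L^p$ with $p>1$.

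The density of $\alpha$ cannot be dropped from Theorem~\ref{thm:conv}. If $\alpha=\delta_0$ in this example, the optimal control takes the values $\pm1$ with equal probability. Corollary~\ref{cor:jordan}(iii) shows that (H-a) cannot be dropped either.

\section{Conclusion}

Noise-free Gaussian UDC has an explicit solution for every linear system. Whether the controller has to randomize is decided by ranks of the system matrices, independently of the Gaussian references and of the penalty weights. For invertible state matrices and an initial reference with a density, the optimal feedback remains unique under general terminal references and noise. If the initial reference has a semiconcave potential, the duality gap controls the feedback error at the best possible rate.

Two questions are left open. We have not bounded the computational cost of maximizing $D$ for general references. We also do not know the analogue of Theorem~\ref{thm:test} for singular systems with process noise, where the noise is a further source of randomness.

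\end{document}
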